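\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\T{\mathbb T}\def\W{\mathbb W}
\def\E{\mathbb E}\def\P{\mathbb P}\def\m{\mathfrak m}\def\F{\mathscr F}
\def\En{\mathcal E_\gamma}\def\Ent{{\rm Ent}}\def\d{{\rm d}}
\def\h{{\bf h}}\def\D{\mathsf d}\def\vv{\varepsilon}\def\dv{{\rm div}\,}
\def\<{\langle}\def\>{\rangle}
\title{\bf Two-Sided Large Deviation Estimates for Empirical Measures of
Subordinated Fractional Brownian Motions on the Flat Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Consider a fractional Brownian motion of any Hurst index $H$ on the flat torus, started uniformly and time-changed by a driftless subordinator whose L\'evy measure is comparable to the $\alpha$-stable one, $0<\alpha<1$. We determine, up to constant factors and for every time $t\ge1$, the entropy needed to give its empirical measure an arbitrary mean density $f$. The answer is $t$ times an explicit functional of $f$ which depends only on $\gamma=\alpha/H$. This functional is comparable to $\|(-\Delta)^{\gamma/4}\sqrt f\|_2^2$ when $\gamma<4$, but not when $\gamma\ge5$. We deduce two-sided Feynman--Kac estimates, a large deviation principle whose rate function is identified up to constants, and the sharp order of the exponential rate for deviations in $\W_p$, $1\le p<\infty$. For the fractional Brownian motion itself, we prove one of the two bounds for all densities, the other for densities uniformly close to $1$, and the same result on $\W_p$.
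\end{abstract}

\section{Introduction and main results}
We work on the flat torus $\T^d=\R^d/\Z^d$, $d\ge1$, with its geodesic distance and its uniform distribution $\m$. The set $\mathscr P$ of Borel probability measures on $\T^d$ carries the weak topology. It is induced by each of the Wasserstein distances
$$\W_p(\mu,\mu')=\inf_\pi\Big(\int{\rm dist}(x,y)^p\,\pi(\d x,\d y)\Big)^{1/p},\quad 1\le p<\infty,$$
where $\pi$ runs over the couplings of $\mu$ and $\mu'$. A probability density $f$ is identified with $f\m$, and functions on $\T^d$ with periodic functions on $\R^d$.

Let $X^H$ be a standard fractional Brownian motion (fBM) on $\R^d$ with Hurst index $H\in(0,1)$. Let $S$ be an independent subordinator with Laplace exponent $B(\lambda)=b\lambda+\int_0^\infty(1-e^{-\lambda y})\,\nu(\d y)$. We consider two cases.
\begin{itemize}
\item[(A1)] $\alpha\in(0,1)$, $b=0$, and $c_0y^{-1-\alpha}\d y\le\nu(\d y)\le c_0^{-1}y^{-1-\alpha}\d y$ for some $c_0>0$.
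\item[(A2)] $\alpha=1$ and $S_t=t$.
\end{itemize}
With $U$ uniform on $[0,1)^d$ and independent of $(X^H,S)$, the subordinated fractional Brownian motion (sfBM) and its empirical measures are
$$X_t=U+X^H_{S_t}\ \ {\rm mod}\ \Z^d,\qquad \mu_t=\frac1t\int_0^t\delta_{X_s}\,\d s.$$

For a probability $Q$ on the path space, let $\Ent(Q)$ be its relative entropy with respect to the law of $X$. Our object of study is the cost
$$I_t(\mu)=\frac1t\inf\big\{\Ent(Q):\ \E_Q[\mu_t]=\mu\big\},\quad \mu\in\mathscr P.$$
It governs all exponential moments of $\mu_t$, since the Gibbs variational formula gives
\begin{equation}\label{gibbs}
\mathcal L_t(V):=\frac1t\log\E\exp\int_0^tV(X_s)\,\d s=\sup_{\mu\in\mathscr P}\{\mu(V)-I_t(\mu)\},\quad V\in C(\T^d).
\end{equation}

We compare $I_t$ with the following functional. Set
$$\gamma=\alpha/H,\qquad k=\lfloor\gamma/2\rfloor+1.$$
Write $\Delta_hf=f(\cdot+h)-f$. For $\h=(h_1,\dots,h_k)\in\R^{kd}$, put $\Delta_\h=\Delta_{h_1}\cdots\Delta_{h_k}$ and $\Sigma_\h f=\sum_{\vartheta\in\{0,1\}^k}f(\cdot+\sum_i\vartheta_ih_i)$. For a probability density $f$, define, with $0/0=0$,
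\begin{equation}\label{energy}
\varphi_\h[f]=\frac{|\Delta_\h f|^2}{\Sigma_\h f}+\big|\Delta_{h_1}f^{\frac1{2k}}\big|^{2k},\qquad
\En(f)=\int_{\R^{kd}}\int_{\T^d}\varphi_\h[f](x)\,\d x\,\frac{\d\h}{|\h|^{kd+\gamma}}.
\end{equation}
Put $\En(\mu)=\infty$ if $\mu$ has no density.

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,H,\alpha,c_0$ and on orders of moments or derivatives. They never depend on $t$, $V$, $f$ or a scale index.

\begin{thm}[Upper bound estimates]\label{T1}
Assume {\rm(A1)} or {\rm(A2)}. Then $I_t(\mu)\ge c\,\En(\mu)$ for all $t>0$ and $\mu\in\mathscr P$. Hence, for all $t>0$, $V\in C(\T^d)$ and closed convex $A\subset\mathscr P$,
\begin{equation}\label{up}
\mathcal L_t(V)\le\sup_{\mu}\{\mu(V)-c\,\En(\mu)\},\qquad \P(\mu_t\in A)\le\exp\big(-ct\inf_A\En\big).
\end{equation}
\end{thm}

The converse holds with no restriction on the density in the subordinated case. In particular the density may be unbounded, and it may vanish on an irregular set.

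\begin{thm}[Lower bound estimates]\label{T2}
\begin{itemize}
\item[\rm(1)] Assume {\rm(A1)}. Then $I_t(\mu)\le C\En(\mu)$ for all $t\ge1$ and $\mu\in\mathscr P$. Hence
\begin{equation}\label{low}
\mathcal L_t(V)\ge\sup_\mu\{\mu(V)-C\En(\mu)\},\quad t\ge1,\ V\in C(\T^d).
\end{equation}
\item[\rm(2)] Assume {\rm(A2)}. There is $\delta_0\in(0,1/2)$ such that $I_t(f)\le C\En(f)$ for all $t\ge1$ and all densities with $\|f-1\|_\infty\le\delta_0$.
\end{itemize}
\end{thm}

\begin{rem}\rm
(1) If $\gamma<4$, then $\En(f)\asymp\|(-\Delta)^{\gamma/4}\sqrt f\|_2^2$; see Lemma \ref{app}. So under (A1) with $\gamma\le2$, for every $V$ and $t\ge1$, the number $\mathcal L_t(V)$ lies between the top eigenvalues of the Schr\"odinger operators
$$V-C(-\Delta)^{\gamma/2}\quad\text{and}\quad V-c(-\Delta)^{\gamma/2}.$$
When $\alpha=2H$, the cost is comparable to the classical Fisher information, although $X$ has jumps.

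(2) The Sobolev description fails for $\gamma\ge5$. The density $\frac83\sin^4(\pi x_1)$ has a smooth square root, and yet its cost is infinite.

(3) Under (A1), for every closed $F\subset\T^d$ and $t\ge1$, the two theorems give
$$-\log\P(X_s\in F\text{ for all }s<t)=t\inf_{\mu(F)=1}I_t(\mu)\asymp t\inf_{\mu(F)=1}\En(\mu).$$

(4) The proof of Theorem \ref{T2}(1) uses the jumps of $S$. We do not prove the unrestricted bound under (A2).
\end{rem}

We give two applications. The first describes the rate function of $\mu_t$ on the whole of $\mathscr P$, and in particular determines exactly where it is finite.

\begin{thm}\label{T3}
Assume {\rm(A1)}. Then $\mu_t$ satisfies a large deviation principle on $\mathscr P$ with speed $t$ and a convex rate function $I$, and $c\,\En\le I\le C\En$.
\end{thm}

The second concerns $\W_p(\mu_t,\m)$, whose law does not depend on the starting point.

\begin{thm}\label{T4}
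Assume {\rm(A1)} or {\rm(A2)}. Let $1\le p<\infty$ and
$$\kappa=\max\Big\{2,\ \frac{p(d-\gamma)}{d+p}\Big\}.$$
Then, for all small enough $\vv>0$,
$$-C\vv^\kappa\le\liminf_{t\to\infty}\frac1t\log\P\big(\W_p(\mu_t,\m)\ge\vv\big)\le\limsup_{t\to\infty}\frac1t\log\P\big(\W_p(\mu_t,\m)\ge\vv\big)\le-c\,\vv^\kappa.$$
\end{thm}

Thus the rate is quadratic in $\vv$ unless $d>2+\gamma$ and $p>2d/(d-2-\gamma)$. Beyond this threshold a localized defect is cheaper than a small global one.

Our starting point is the work of Li and Wu \cite{LW}. Building on \cite{HMT,WW}, they bound $\E[\W_p(\mu_t,\m)]$ by $t^{-1/2}$, $(t^{-1}\log t)^{1/2}$ or $t^{-1/(d-\gamma)}$, according as $d$ is below, equal to or above $2+\gamma$. Their Fourier moment bounds are products of factors $|\xi|^{-\gamma}$, as if $X$ were generated by $-(-\Delta)^{\gamma/2}$. But $X$ is not Markov in general, and for $\gamma>2$ no Markov process has this generator. One is led to ask what takes the place of the Dirichlet form, and whether it still depends on $\alpha$ and $H$ only through their ratio. Theorems \ref{T1} and \ref{T2} answer both questions under (A1), up to constants.

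For symmetric Markov processes, which covers $H=1/2$, the rate function is the Dirichlet form of $\sqrt f$, by Donsker and Varadhan \cite{DV1}. In that setting, see \cite{Wu} for finite-time upper bounds, \cite{GLWY} for transportation-information inequalities, and \cite{WZ} for large deviations of $\W_2$. Large deviations for stationary Gaussian processes, with entropic rate functions, are studied in \cite{DV2,BD}. For the fBM, exponential rates are known for particular functionals, such as small balls \cite{LL} and local times \cite{CLRS}. Recent work on the typical size of $\W_p$ for occupation measures includes \cite{WWZ,TWZ,PP}. We know of no published two-sided description of the cost of a general measure when $H\ne1/2$. The two terms in \eqref{energy} are finite-difference analogues of the higher-order Fisher informations of \cite{Bob} and \cite{LT}.

Section 2 splits the fBM into independent scales and localizes $\En$. Section 3 proves Theorem \ref{T1} by distributing the entropy over the scales of both the fBM and the subordinator. Section 4 proves Theorem \ref{T2}. There we transport the path scale by scale, reflect it before it enters a region where the transport is violent, and undo the reflection inside the gaps of the range of $S$. Section 5 contains the applications, and an appendix collects elementary properties of $\En$.

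\section{Preparations}
Fix $\Lambda\ge2$ so large that $\theta:=\Lambda^{1-1/H}\le1/40$. For $j\in\Z$ let
$$r_j=\Lambda^{-j},\qquad \tau_j=r_j^{1/H},\qquad\text{so that}\quad \tau_j/r_j=\theta^j,\quad\tau_j^{-\alpha}=r_j^{-\gamma}.$$

We use a finite range decomposition, a standard device in renormalization; see e.g.\ \cite{BGM}. Take an even $R\in C_c^\infty((-1,1))$ with $R\ge0$, $\hat R\ge0$ and $R(0)=1$. Let $Y_j$, $j\in\Z$, be independent centered stationary Gaussian processes on $\R$ with covariances
$$c_H\int_{\tau_{j+1}}^{\tau_j}R(u/\tau)\,\tau^{2H-1}\d\tau\ {\rm I}_d,\qquad c_H^{-1}=2\int_0^\infty(1-R(1/\tau))\,\tau^{2H-1}\d\tau.$$
Then $Y_j$ is smooth, has the law of $r_jY_0(\cdot/\tau_j)$, and has range of dependence at most $\tau_j$. For $J\in\Z$ set
$$U_J=U+\sum_{i\le J}(Y_i-Y_i(0)),\qquad Z_J=\sum_{i>J}Y_i.$$
The increments of $U_J+Z_J$ are those of the fBM. So for each $J$ we may realize $X$ as $(U_J+Z_J)\circ S$ mod $\Z^d$. Given $J$, let $\F_j=\sigma(S,U_J,Y_{J+1},\dots,Y_j)$.

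Call a random path in $\R^d$ \emph{invariant} if the law of its projection to $\T^d$ is preserved by time shifts and by time reversal. Each $U_J$ is smooth and invariant. We denote by $G_j$ and $G_{>j}$ the convolutions with the laws of $Y_j(0)$ and $Z_j(0)$. The latter has covariance $v_0r_j^2{\rm I}_d$ for a constant $v_0>0$.

For a locally Lipschitz $h:\R\to\R^d$ and an open interval $A$, put
$$[h]_{j,A}=r_j^{-1}\big(\sup_A|h|+\tau_j\sup_A|h'|+\tau_j{\rm Var}_A\,h'\big),\qquad \|h\|_j^2=\sum_{m\in\Z}[h]^2_{j,((m-1)\tau_j,(m+1)\tau_j)},$$
where Var is the total variation.

\begin{lem}\label{CM}
{\rm(1)} For $J\le j$, the Cameron--Martin norm of $h$ with respect to $Z_J$ is at most $C\|h\|_j$.

{\rm(2)} Let $J=0$, and let $h_j$ be $\F_j$-measurable for $1\le j\le n$. Then the law $Q$ of $(U_0+Z_0+\sum_jh_j)\circ S$ mod $\Z^d$ satisfies $\Ent(Q)\lesssim\sum_j\E\|h_j\|_j^2$.
\end{lem}
\begin{proof}
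If $g$ is supported in $(-1,1)$, then $|\hat g(\omega)|\lesssim(\sup|g|+{\rm Var}\,g')(1+|\omega|)^{-2}$. Since $2+H<3$, localization of the $W^{1+H/2,2}$ norm by a partition of unity, followed by scaling, gives
\begin{equation}\label{sob}
\tau_j^{-1-2H}\int|\hat h(\omega)|^2(1+\tau_j|\omega|)^{2+H}\d\omega\lesssim\|h\|_j^2.
\end{equation}
The spectral density of $Y_i$ is $\sigma_i(\omega)=c_H\int_{\tau_{i+1}}^{\tau_i}\hat R(\tau\omega)\tau^{2H}\d\tau$. As $\hat R(0)>0$,
$$\sigma_{>j}:=\sum_{i>j}\sigma_i\asymp\frac{\tau_j^{1+2H}}{(1+\tau_j|\omega|)^{1+2H}},\qquad \sum_{i>j}\theta^{j-i}\sigma_i\lesssim\frac{\tau_j^{1+2H}}{(1+\tau_j|\omega|)^{3H}}.$$
The squared norm in (1) is $\int|\hat h|^2/\sigma_{>J}\le\int|\hat h|^2/\sigma_{>j}$, so (1) follows.

For (2), define $g_i$ by $\hat g_i=\sum_{j<i}\hat h_j\sigma_i/\sigma_{>j}$. Then $g_i$ is $\F_{i-1}$-measurable and $\sum_ig_i=\sum_jh_j$. By the chain rule and the Cameron--Martin theorem, replacing every $Y_i$ by $Y_i+g_i$ costs the entropy $\frac12\sum_i\E\int|\hat g_i|^2/\sigma_i$. By Cauchy--Schwarz, this is at most
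$$C\sum_j\E\int|\hat h_j|^2\,\sigma_{>j}^{-2}\sum_{i>j}\theta^{j-i}\sigma_i.$$
Now apply \eqref{sob}.
\end{proof}

Next we localize $\En$. Fix an integer $N>kd+2k$ and write $\<x\>=(1+|x|^2)^{1/2}$. Let $K=c\<x\>^{-2N}$ have integral one, and let $K^\sharp=\<x\>^{-N}$. For a kernel $\psi$ on $\R^d$, write $\psi_j=r_j^{-d}\psi(\cdot/r_j)$. Given a density $f$, define $\bar f_j=K_j*f$, a function $e_j\ge0$ and a number $\Psi_j(f)$ by
$$\bar f_j\,e_j^2=K_j^\sharp*\int\varphi_\h[f]\prod_{i=1}^kK_j^\sharp(h_i)\,\d\h,\qquad \Psi_j(f)=\int_{\T^d}\bar f_j\,e_j^2.$$
Since $\sum_jr_j^{-\gamma}\prod_iK_j^\sharp(h_i)\asymp|\h|^{-kd-\gamma}$, we have
\begin{equation}\label{sum}
\En(f)\asymp\sum_{j\in\Z}r_j^{-\gamma}\Psi_j(f),\qquad \Psi_j(f)\lesssim1.
\end{equation}
The polynomial form of the kernels gives $\bar f_j\asymp\bar f_{j-1}$, $e_j\asymp e_{j-1}$, and
\begin{equation}\label{temp}
|\nabla^lg|\lesssim r_j^{-l}g,\qquad g(x+y)\lesssim\<y/r_j\>^{3N}g(x),\qquad g\in\{\bar f_j,\ e_j^2,\ \bar f_je_j^2\}.
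\end{equation}
In particular, $G_j$ and $G_{>j}$ change a product of powers of $\bar f_j$ and $e_j$ by a bounded factor only.

\begin{lem}\label{ker}
{\rm(1)} Let $\psi=\psi^0*\dots*\psi^k$, with Schwartz functions $\psi^i$ such that $\int\psi^i=0$ for $i\ge1$. Then $|\psi_j*f|\lesssim\bar f_je_j$. This applies to every $\psi$ with $\hat\psi\in C_c^\infty(\R^d\setminus\{0\})$.

{\rm(2)} If $\int\psi=0$ and $|\psi|\lesssim\<x\>K$, then $|\psi_j*f|\lesssim\bar f_j\,e_j^{2/q}$ for $2k\le q\le N$.
\end{lem}
\begin{proof}
(1) We have $\psi_j*f=\psi^0_j*\int\Delta_\h f\prod_{i\ge1}\psi^i_j(-h_i)\,\d\h$. Use $|\Delta_\h f|^2\le\varphi_\h[f]\,\Sigma_\h f$, Cauchy--Schwarz and $K*K\lesssim K$. For the last assertion, take $\psi^0=\psi$, and let $\hat\psi^i$ vanish at $0$ and equal $1$ on the support of $\hat\psi$.

(2) Write $\psi_j*f(x)=\iint\psi_j(x-y)K_j(x-z)(f(y)-f(z))\,\d y\d z$. For $a,b\ge0$,
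$$|a-b|\lesssim\big|a^{\frac1{2k}}-b^{\frac1{2k}}\big|^{2k/q}(a+b)^{1-1/q}.$$
Apply H\"older's inequality for the measure $K_j(x-y)K_j(x-z)\,\d y\d z$. The claim follows from $\<x\>^qK\lesssim K^\sharp$ and $K^\sharp(y)K^\sharp(z)\lesssim K^\sharp(y-z)(K^\sharp(y)+K^\sharp(z))$.
\end{proof}

Finally, $\D(f,g)=\|\sqrt f-\sqrt g\|_2$ is the Hellinger distance. It is contracted by convolution with a probability measure, and its square is bounded by the relative entropy.

\section{Upper bounds}
Let $\Ent(Q)<\infty$ and fix $J$. We lift $Q$ to the space carrying $(S,U_J,(Y_i)_{i>J})$ by keeping its density. For $j\ge J$, set
$$X_s^j=(U_J+Y_{J+1}+\dots+Y_j)(S_s)\ \ {\rm mod}\ \Z^d,$$
and let $\rho_j$ be the density of $\frac1t\int_0^tQ(X^j_s\in\cdot)\,\d s$. The first lemma bounds the cost of departing from the rule $\rho_j=G_j\rho_{j-1}$.

\begin{lem}\label{chain}
With $\delta_j=\D(\rho_j,G_j\rho_{j-1})$, we have $t\sum_{j>J}r_j^{-\gamma}\delta_j^2\lesssim\Ent(Q)$.
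\end{lem}
\begin{proof}
(i) Let $\Ent_j$ be the $Q$-mean of the entropy of the conditional law of $Y_j$ given $\F_{j-1}$, relative to its law under $\P$. By the chain rule, $\sum_j\Ent_j\le\Ent(Q)$. Let $q_s$ and $p_s$ be the conditional densities of $X^j_s$ given $\F_{j-1}$ under $Q$ and $\P$.

Under (A1), let $\Pi_j$ be the set of times at which $S$ makes a jump of size in $[\tau_j,\tau_{j-1})$. Under $\P$ these are independent Poisson processes, with rates $\lambda_j\asymp r_j^{-\gamma}$. The points of $\Pi_j$ cut $[0,t)$ into intervals; let $L_j(s)$ be the length of the one containing $s$. If we pick one time $s$ in each interval, the variables $Y_j(S_s)$ are $\P$-independent given $\F_{j-1}$. Relative entropy is superadditive with respect to a product measure. Averaging over the picks therefore gives
\begin{equation}\label{super}
\E_Q\int_0^t\D(q_s,p_s)^2\,\frac{\d s}{L_j(s)}\le\Ent_j.
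\end{equation}
Under (A2), the same holds with $L_j=\tau_j$, by averaging over the progressions $a+\tau_j\Z$. In that case we put $\lambda_j=1/\tau_j$.

For $\vv\in(0,1)$, define
$$\phi_j=\frac{\rho_j-G_j\rho_{j-1}}{\rho_j+G_j\rho_{j-1}},\quad \Theta_j=\int\phi_j\,(\rho_j-G_j\rho_{j-1}),\quad \eta_j(s)=\vv\big[\phi_j^2(X_s^j)+(G_j\phi_j^2)(X_s^{j-1})\big].$$
Then $\delta_j^2\le\Theta_j\le2$ and
$$t\,\Theta_j=\E_Q\int_0^t\!\int\phi_j(q_s-p_s)\,\d x\,\d s,\qquad \E_Q\int_0^t\eta_j\,\d s=\vv t\,\Theta_j.$$
For $|\phi|\le1$, $w>0$ and $p,q\ge0$, one has
$$|\phi|\,|q-p|\le w^{-1}(\sqrt q-\sqrt p)^2+\min\{1,w\phi^2\}(q+p).$$
Take $w=\vv\lambda_jL_j(s)$. By \eqref{super}, and Jensen's inequality for the term with $p_s$,
\begin{equation}\label{one}
t\lambda_j\Theta_j\le\vv^{-1}\Ent_j+2\lambda_j\E_Q\int_0^t\min\{1,\lambda_jL_j\eta_j\}\,\d s.
\end{equation}

(ii) We claim that, with sums over $J<j\le n$,
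\begin{equation}\label{wait}
\sum_j\lambda_j\E_Q\int_0^t\min\{1,\lambda_jL_j\eta_j\}\,\d s\lesssim\Ent(Q)+\sum_j\lambda_j\E_Q\int_0^t\eta_j\,\d s.
\end{equation}
This is trivial under (A2), so assume (A1). On an interval $(a,b]$ cut out by $\Pi_j$, put $A_j(s)=\lambda_j\int_a^s\eta_j$. This process is predictable for the filtration of $S$, enlarged at time zero by $U_J$ and all the $Y_i$. Hence
$$\exp\sum_j\Big[\lambda_j\int_0^t(1-e^{-A_j})\,\d s-\sum_{s\in\Pi_j,\,s\le t}A_j(s)\Big]$$
has $\P$-mean one. The inner sum is at most $\lambda_j\int_0^t\eta_j$. So the entropy inequality bounds $\sum_j\lambda_j\E_Q\int_0^t(1-e^{-A_j})\,\d s$ by the right side of \eqref{wait}.

Let $s_0$ be the first time in $(a,b]$ at which $A_j=1$, and $s_0=b$ if there is none. Then
$$\int_a^b\min\{1,\lambda_j(b-s)\eta_j(s)\}\,\d s\le\int_a^{s_0}(b-s)\,\d A_j(s)+(b-s_0)\le2\int_a^b\min\{1,A_j\}\,\d s.$$
This proves \eqref{wait} with $b-s$ in place of $L_j(s)=b-a$. To handle $s-a$, reverse time: replace $S_s$ by $S_t-S_{(t-s)-}$, and $U_J,Y_i$ by $U_J(S_t-\cdot),Y_i(S_t-\cdot)$. This preserves the joint law under $\P$, with $U_J$ taken mod $\Z^d$, so the same argument applies. The claim follows.

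Combining \eqref{one} and \eqref{wait}, we get $t\sum_j\lambda_j\Theta_j\le(\vv^{-1}+C)\Ent(Q)+C\vv t\sum_j\lambda_j\Theta_j$. Choose $\vv$ small and let $n\to\infty$.
\end{proof}

The second lemma turns this into regularity.

\begin{lem}\label{smooth}
Let $f,g$ be densities.

{\rm(1)} $\Psi_j(f)\lesssim\Psi_j(g)+\D(f,g)^2$.

{\rm(2)} Let $P$ be the convolution with a centered Gaussian law of covariance $v{\rm I}_d$, where $v_0r_i^2/2\le v\le v_0r_i^2$. Then $\Psi_j(Pf)\lesssim(r_j/r_i)^{2k}\Psi_i(f)$.
\end{lem}
\begin{proof}
(1) For any choice of signs, the map $a\mapsto\sum_\vartheta\pm a_\vartheta^2/|a|$ is Lipschitz on $\R^{2^k}$. This handles the first term of $\varphi_\h$. For the second, use $|f^{1/2k}-g^{1/2k}|^{2k}\le|\sqrt f-\sqrt g|^2$.

(2) Let $g=Pf$ and
$$\mathcal I=\frac{|\nabla^kg|^2}{g}+\frac{|\nabla g|^{2k}}{g^{2k-1}}.$$
Derivatives of the Gaussian kernel are polynomial multiples of it, so H\"older's inequality gives $\mathcal I\lesssim r_i^{-2k}\bar f_i$ everywhere. By Lemma \ref{ker},
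$$|\nabla^kg|\lesssim r_i^{-k}\bar f_ie_i,\qquad r_i|\nabla g|+|g-\bar f_i|\lesssim\bar f_ie_i^{1/k}.$$
Where $e_i$ is below a small constant, this gives $g\ge\bar f_i/2$ and then $\mathcal I\lesssim r_i^{-2k}\bar f_ie_i^2$. Elsewhere the last bound follows from the first one. Thus $\int\mathcal I\lesssim r_i^{-2k}\Psi_i(f)$, and it remains to show that $\int\varphi_\h[g]\lesssim|\h|^{2k}\int\mathcal I$.

For $\vartheta\in[0,1]^k$, let $x_\vartheta=x+\sum_l\vartheta_lh_l$ and $D_\vartheta(x)=|g^{1/2k}(x_\vartheta)-g^{1/2k}(x)|^{2k}$. Then $\int D_\vartheta\,\d x\lesssim|\h|^{2k}\int\mathcal I$, which covers the second term of $\varphi_\h[g]$. With $M(x)=\int g(x_\vartheta)\,\d\vartheta$, Cauchy--Schwarz gives
$$|\Delta_\h g(x)|^2\lesssim|\h|^{2k}M(x)\int\mathcal I(x_\vartheta)\,\d\vartheta.$$
This suffices where $M\le2\cdot4^kg$. At the other points, the inequality $g(x_\vartheta)\le4^k(g(x)+D_\vartheta(x))$ forces $g\le\int D_\vartheta\,\d\vartheta$. There,
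$$\frac{|\Delta_\h g|^2}{\Sigma_\h g}\le\Sigma_\h g\lesssim\int D_\vartheta\,\d\vartheta+\sum_{\vartheta\in\{0,1\}^k}D_\vartheta.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Each $X_s$ is uniform under $\P$, so $\E_Q[\mu_t]$ has a density $f$. Both $\rho_j$ and $G_{>j}\rho_j$ tend weakly to $f$. Put $\bar\delta_j=\sum_{i>j}\delta_i$. By Lemma \ref{chain} and the discrete Hardy inequality,
$$\sum_{j\ge J}r_j^{-\gamma}\bar\delta_j^2\lesssim\Ent(Q)/t.$$
Since convolution contracts $\D$,
$$\D(f,G_{>j}\rho_j)\le\bar\delta_j,\qquad \D(\rho_{j+M},G_{j+M}\cdots G_{j+1}\rho_j)\le\bar\delta_j,\quad M\ge1.$$
Hence Lemma \ref{smooth} gives, with $C$ independent of $M$,
$$\Psi_j(f)\le C\Psi_j(\rho_j)+C\bar\delta_j^2,\qquad \Psi_{j+M}(\rho_{j+M})\le C\Lambda^{-2kM}\Psi_j(\rho_j)+C\bar\delta_j^2.$$
As $2k>\gamma$, we can fix $M$ with $C\Lambda^{(\gamma-2k)M}\le1/2$. Multiply the second inequality by $r_{j+M}^{-\gamma}$, sum over $J\le j\le n$, and absorb. The first $M$ levels are bounded by means of $\Psi_j\lesssim1$. Letting $n\to\infty$ and using the first inequality, we obtain
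$$\sum_{j\ge J}r_j^{-\gamma}\Psi_j(f)\lesssim\Ent(Q)/t+r_J^{-\gamma}.$$
Let $J\to-\infty$. By \eqref{sum}, $I_t\ge c\,\En$.

The first bound in \eqref{up} now follows from \eqref{gibbs}. For the second, take $Q=\P(\,\cdot\mid\mu_t\in A)$, for which $\Ent(Q)=-\log\P(\mu_t\in A)$ and $\E_Q[\mu_t]\in A$.
\end{proof}

\section{Lower bounds}
In this section $J=0$, $f$ is a density with $\En(f)<\infty$, and $\Psi_j=\Psi_j(f)$.

\subsection{Transport maps}
We first construct a sequence of densities which nearly obeys the rule $\rho_j=G_j\rho_{j-1}$ and converges to $f$.

\begin{lem}\label{dens}
There are smooth densities $\rho_j\asymp\bar f_j$, $j\ge0$, with $\rho_0=1$ and $\rho_j\to f$ weakly, and periodic vector fields $w_j$, $j\ge1$, such that for all $l\ge0$,
$$G_j\rho_{j-1}-\rho_j=\dv w_j,\quad |\nabla^l\rho_j|\lesssim r_j^{-l}\bar f_j,\quad |\nabla^lw_j|\lesssim r_j^{1-l}\bar f_j\min\{e_j,e_j^{2/N}\}.$$
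\end{lem}
\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Define a kernel $\Gamma$ by $\hat\Gamma(\xi)=\chi(|\xi|)e^{2\pi^2v_0|\xi|^2}$. Then $\Gamma_0*f=1$. The Fourier transform of $G_j\Gamma_{j-1}-\Gamma_j$ is
$$\big(\chi(\Lambda r_j|\xi|)-\chi(r_j|\xi|)\big)e^{2\pi^2v_0r_j^2|\xi|^2},$$
which is supported in an annulus. So $(G_j\Gamma_{j-1}-\Gamma_j)*f=\dv w_j^0$, where $w_j^0$ obeys the bounds required of $w_j$, by both parts of Lemma \ref{ker}.

The function $\Gamma_j*f$ need not be positive, so we use it only where $e_j$ is small. Since $\Gamma-K$ is radial with integral zero, the odd vector field
$$\psi(x)=x\int_0^1(\Gamma-K)(ux)\,u^{d-1}\d u=-x\int_1^\infty(\Gamma-K)(ux)\,u^{d-1}\d u$$
satisfies $\dv\psi=\Gamma-K$ and $|\nabla^l\psi|\lesssim\<x\>K$. Put $F_j=r_j\psi_j*f$. By Lemma \ref{ker}(2),
$$\dv F_j=\Gamma_j*f-\bar f_j,\qquad |\nabla^lF_j|\lesssim r_j^{1-l}\bar f_j\min\{e_j^{1/k},e_j^{2/N}\}.$$
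Let $a_0=1$, and $a_j=\chi(e_j^2/\vv_1)$ for $j\ge1$. By \eqref{temp}, $|\nabla^la_j|\lesssim r_j^{-l}$ uniformly in $\vv_1$. Define
$$\rho_j=\bar f_j+\dv(a_jF_j)=\Gamma_j*f-\dv((1-a_j)F_j).$$
Then $\rho_0=1\asymp\bar f_0$. For a small fixed $\vv_1$ we have $|\rho_j-\bar f_j|\le\bar f_j/2$ when $j\ge1$. Also $\rho_j\to f$ weakly, because $\|F_j\|_1\lesssim r_j$. Finally take
$$w_j=w_j^0-G_j\big((1-a_{j-1})F_{j-1}\big)+(1-a_j)F_j.$$
Since $e_j\gtrsim1$ on the support of $1-a_j$, the bounds follow.
\end{proof}

Following Dacorogna and Moser \cite{DM}, let $T_j:\R^d\to\R^d$ be the time-one flow of the field
$$\frac{w_j}{(1-\vartheta)G_j\rho_{j-1}+\vartheta\rho_j},\qquad 0\le\vartheta\le1.$$
It commutes with integer translations and pushes $G_j\rho_{j-1}$ to $\rho_j$. The $l$-th derivative of the field is $O(r_j^{1-l}e_j)$. Integrating the squared speed along the flow gives
\begin{equation}\label{disp}
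\int_{\T^d}|T_j(x)-x|^2\,G_j\rho_{j-1}(x)\,\d x\lesssim r_j^2\Psi_j.
\end{equation}
If $e_j(x)$ is small, the trajectory from $x$ stays in the ball of radius $r_j$ about $x$, on which $e_j\asymp e_j(x)$. By Gronwall's lemma there is thus a constant $\delta>0$, fixed from now on, such that
\begin{equation}\label{good}
r_j^{l-1}|\nabla^l(T_j-{\rm id})(x)|\le e_j(x)/\delta\le1,\quad l=0,1,2,\qquad\text{whenever }e_j(x)\le\delta.
\end{equation}

\subsection{Reflected paths}
Adding $Y_j$ and applying $T_j$ in turn produces the marginals $\rho_j$. However, a path which crosses $\{e_j>\delta\}$ may be accelerated without bound. We prevent such crossings without changing the marginal at any time.

Given a continuous path $\zeta$, let $O$ be the union of those components of $\{u\in\R:e_j(\zeta(u))<\delta\}$ whose length is at least $\tau_j$. Define a flow on $\R\times\{\pm1\}$ as follows. A point of $O$ moves at unit speed in the given direction and is reflected at the ends of its component. Other points stay at rest. Let $\beta_u(a,\epsilon)$ be the position at time $u$ of the point started from $(a,\epsilon)$, and put
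$$(\mathcal R^a_j\zeta)(u)=T_j\big(\zeta(\beta_{u-a}(a,1))\big),\quad u\in\R.$$

\begin{lem}\label{inv}
If $\zeta$ is invariant, so is $\mathcal R_j^a\zeta$, and its law mod $\Z^d$ does not depend on $a$.
\end{lem}
\begin{proof}
Work mod $\Z^d$ and set $\zeta^{a,\epsilon}(u)=\zeta(\beta_u(a,\epsilon))$. By invariance of $\zeta$, the law of $\zeta^{a,\epsilon}$ does not depend on $(a,\epsilon)$. It is preserved by time reversal, as $\zeta^{a,-\epsilon}(u)=\zeta^{a,\epsilon}(-u)$.

For each $\zeta$, the flow preserves the product of the Lebesgue and counting measures, and in time $u$ it moves points by at most $|u|$. So for any bounded measurable $\Phi$,
$$\Big|\sum_\epsilon\int_{-n}^n\big[\Phi(\zeta^{a,\epsilon}(u+\cdot))-\Phi(\zeta^{a,\epsilon})\big]\,\d a\Big|\lesssim|u|\,\|\Phi\|_\infty.$$
Take expectations, divide by $n$ and let $n\to\infty$. This proves stationarity.
\end{proof}

Define
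$$\xi_0=U_0,\qquad\zeta_j=\xi_{j-1}+Y_j,\qquad\xi_j=\mathcal R^0_j\zeta_j,\quad j\ge1.$$
All these paths are invariant, and $\xi_j(0)=T_j(\zeta_j(0))$. Hence, mod $\Z^d$ and for \emph{every} $u$, the variables $\zeta_j(u)$ and $\xi_j(u)$ have densities $G_j\rho_{j-1}$ and $\rho_j$.

\begin{lem}\label{cost}
For $j,n\ge1$ and $A=(-n\tau_j,n\tau_j)$, we have $\E\big([\xi_j-\zeta_j]_{j,A}^2\big)\lesssim n^C\Psi_j$.
\end{lem}
\begin{proof}
(i) For a path $\zeta$, put $A_j=(-\tau_j,\tau_j)$ and
$$z_j(\zeta)=1+v^2+q,\qquad v=\theta^j\sup_{A_j}|\zeta'|,\quad q=\theta^j\,{\rm Var}_{A_j}\zeta'.$$
If $0\notin O$, then $\mathcal R_j^0\zeta$ is constant. Otherwise $u\mapsto\beta_u(0,1)$ maps $A_j$ into $A_j\cap\{e_j(\zeta)\le\delta\}$, with at most two turning points. By \eqref{good}, the quantities $v$ and $q$ of $\mathcal R_j^0\zeta$ are then at most $2v$ and $3(2q+2v^2)+8v$. So in all cases
$$z_j(\mathcal R_j^0\zeta)\le20\,z_j(\zeta).$$
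Let $M_j=\max_{0\le l\le2}\tau_j^lr_j^{-1}\sup_{A_j}|Y_j^{(l)}|$. Its law does not depend on $j$ and has all moments. We have $z_j(\zeta_j)\le\theta z_{j-1}(\xi_{j-1})+3(1+M_j^2)$. Since $20\theta\le1/2$,
\begin{equation}\label{rec}
z_j(\zeta_j)\le z_0(U_0)+3\sum_{i=1}^j2^{i-j}(1+M_i^2).
\end{equation}

(ii) For $g\ge0$ on $\T^d$ and $p\ge1$, \eqref{temp} and $|Y_i(0)|\le r_iM_i$ give
$$\E[M_i^p\,g(\zeta_i(0))]=\int g(x)\,\E[M_i^p\rho_{i-1}(x-Y_i(0))]\,\d x\lesssim\int g\bar f_i\lesssim\E[g(\zeta_i(0))].$$
For $j\ge i$, the variable $\zeta_j(0)$ is a function of $\zeta_i(0)$ and of the independent variables $Y_{i+1}(0),\dots,Y_j(0)$. So the same bound holds, with the same constant, for $g(\zeta_j(0))$. Moreover $z_0(U_0)$ has all moments and is independent of $\zeta_j(0)$. By \eqref{rec},
\begin{equation}\label{mom}
\E\big[z_j(\zeta_j)^p\,e_j^2(\zeta_j(0))\big]\lesssim\Psi_j.
\end{equation}

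(iii) Let $z_*=\max_{|m|\le n}z_j(\zeta_j(m\tau_j+\cdot))$ and $e_*=\sup_Ae_j(\zeta_j)$. The oscillation of $\zeta_j$ on $A$ is $O(nz_*r_j)$. By \eqref{temp}, $e_*^2\lesssim(nz_*)^{3N}e_j^2(\zeta_j(m\tau_j))$ for every $|m|\le n$, in particular for the maximizing one. Stationarity and \eqref{mom} then give $\E[e_*^2z_*^2]\lesssim n^C\Psi_j$.

If $e_*<\delta$, then $\xi_j=T_j\circ\zeta_j$ on $A$, and \eqref{good} yields $[\xi_j-\zeta_j]_{j,A}\lesssim ne_*z_*$. If $e_*\ge\delta$, we argue as in (i), now with at most $2n$ turning points, and find
$$[\xi_j-\zeta_j]_{j,A}\lesssim r_j^{-1}|T_j(\zeta_j(0))-\zeta_j(0)|+n^2z_*,$$
where $z_*\le e_*z_*/\delta$. Together with \eqref{disp}, these bounds prove the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
After a reflection, $\xi_j$ drifts away from $\zeta_j$. We therefore use a reflected path only up to the next large jump of $S$.

(1) The jumps of $S$ of size at least $\tau_j$ cut $[0,t)$ into \emph{intervals of level $j$}. These partitions are nested. For such an interval $I=[s,s')$, put $a_I=S_s$ and $\hat I=[S_s,S_{s'-}]$. The hulls $\hat I$ of one level are at mutual distance at least $\tau_j$. Let $\chi_I$ be a smooth cutoff, equal to $1$ on $\hat I$ and supported in its $\tau_j/3$-neighborhood, with $|\chi_I^{(l)}|\lesssim\tau_j^{-l}$.

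For $I$ of level $j\ge1$, contained in $I'$ of level $j-1$, define recursively
$$\xi_0^{I'}=U_0,\qquad\zeta_j^I=\xi_{j-1}^{I'}+Y_j,\qquad\xi_j^I=\mathcal R_j^{a_I}\zeta_j^I,\qquad h_j=\sum_{I\text{ of level }j}\chi_I\,(\xi_j^I-\zeta_j^I).$$
Then $h_j$ is $\F_j$-measurable. Condition on $S$. By Lemma \ref{inv} and induction, $(\zeta_j^I,\xi_j^I)(a_I+\cdot)$ has the law of $(\zeta_j,\xi_j)$, up to a common integer translation. If $s$ lies in the interval $I$ of level $n$, telescoping gives
\begin{equation}\label{tilde}
\tilde X_s:=\Big(U_0+Z_0+\sum_{j=1}^nh_j\Big)(S_s)=\xi_n^I(S_s)+Z_n(S_s).
\end{equation}
So $\tilde X_s$ mod $\Z^d$ has density $G_{>n}\rho_n$ for every $s<t$.

Each window in the definition of $\|\cdot\|_j$ meets a bounded number of the supports of the $\chi_I$. Thus Lemma \ref{cost} gives
$$\E\big[\|h_j\|_j^2\,\big|\,S\big]\lesssim\Psi_j\sum_{I\text{ of level }j}(1+|\hat I|/\tau_j)^C.$$
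The times between jumps of size at least $\tau_j$ are exponential with rate $\asymp\tau_j^{-\alpha}$. The sum $S'$ of the smaller jumps is independent of them, and (A1) gives $\log\E e^{\vv S'_s/\tau_j}\le C\vv s\tau_j^{-\alpha}$ for $0<\vv\le1$. If the last interval is not truncated at $t$, the variables $|\hat I|/\tau_j$ are therefore i.i.d., with an exponential moment bounded uniformly in $j$. By Wald's identity,
\begin{equation}\label{hj}
\E\|h_j\|_j^2\lesssim(1+tr_j^{-\gamma})\Psi_j.
\end{equation}

By Lemma \ref{CM}(2) and \eqref{sum}, the law $Q_n$ of $\tilde X$ mod $\Z^d$ satisfies $\Ent(Q_n)\lesssim t\En(f)$ for $t\ge1$. The densities of the $Q_n$ are thus uniformly integrable. A weak $L^1$ limit point $Q$ obeys the same entropy bound, and $\E_Q[\mu_t]=\lim_nG_{>n}\rho_n=f$. This proves $I_t(f)\lesssim\En(f)$, and \eqref{low} follows from \eqref{gibbs}.

(2) If $\|f-1\|_\infty\le\delta_0$, then $e_j\lesssim\delta_0$. For small $\delta_0$ we get $e_j<\delta$ everywhere. Then no reflection occurs, $\xi_j=T_j\circ\zeta_j$, and $\xi_j-\zeta_j$ is stationary. Let $h_j$ be $\xi_j-\zeta_j$ times a cutoff for $[0,t]$ as above. Lemma \ref{cost} with $n=1$, applied to each window, gives \eqref{hj}. We conclude as in (1).\qed

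\section{Applications: proofs of Theorems \ref{T3} and \ref{T4}}
\subsection{The rate function}
We remove the long memory by a Cameron--Martin shift, in the spirit of \cite{CLRS}, and then concatenate independent blocks.

\begin{proof}[Proof of Theorem \ref{T3}]
Let $p_t(\mu,\vv)=\P(\W_1(\mu_t,\mu)<\vv)$. We claim that
\begin{equation}\label{mid}
\liminf_{t\to\infty}\frac1t\log p_t\Big(\frac{\mu+\mu'}2,2\vv\Big)\ge\limsup_{T\to\infty}\frac1{2T}\log\big[p_T(\mu,\vv)\,p_T(\mu',\vv)\big].
\end{equation}
Suppose this is known. Taking $\mu'=\mu$ shows that the upper and lower local rates agree. Since $\mathscr P$ is compact, \cite[Theorem 4.1.11]{DZ} gives the large deviation principle, and \eqref{mid} shows that $I$ is convex. By \cite[Theorem 4.5.10]{DZ}, $I(\mu)=\sup_V\{\mu(V)-\lim_t\mathcal L_t(V)\}$. Hence \eqref{low} gives $I\le C\En$. The bound $I\ge c\,\En$ follows from \eqref{up} for small closed balls, because $\En$ is lower semicontinuous (Lemma \ref{app}).

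To prove \eqref{mid}, let $T$ be large. Choose $J<i<0$ with $r_i\ge T^3$, $\theta^{i-J}\le T^{-6}$ and $\tau_J\le T^C$. Let
$$\mathcal G=\Big\{\sum_{s\le T}\min\{1,(S_s-S_{s-})/\tau_i\}\le T^2\Big\}.$$
Chernoff's bound gives $\P(\mathcal G^c)\le e^{CT-T^2}$. On $\mathcal G$, there are at most $T^2+1$ intervals of level $i$ in $[0,T)$, and their hulls have length at most $T^2\tau_i$. Summing over these intervals, put
$$h=\sum_I\chi_I\,\big(U_J-\lfloor U_J(a_I)\rfloor\big).$$
Then $X=(Z_J+h)\circ S$ mod $\Z^d$ on $[0,T)$. The support of each $\chi_I$ is shorter than $\tau_J$. By scaling,
$$\|h\|_i\lesssim T^2\big(r_i^{-1}+T^2\theta^{i-J}\,\Xi\big)\le T^{-1}+T^{-2}\,\Xi,$$
where $\Xi$ is a maximum of at most $T^2+1$ variables distributed as $\sup_{[0,1]}(|U_0'|+|U_0''|)$. So on $\mathcal G$, given $S$, we have $\E\|h\|_i^2\le1$ and $\P(\|h\|_i>1)\le e^{-T^2}$.

Fix $q>1$. By Lemma \ref{CM}(1) and H\"older's inequality, for deterministic $g,g'$ and measurable $A$,
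\begin{equation}\label{hold}
\P(Z_J+g\in A)\le\P(Z_J+g'\in A)^{1/q}\exp\big(C_q\|g-g'\|_i^2\big).
\end{equation}
Let $\pi(\mu)$ be the probability that $\mathcal G$ occurs and the empirical measure of $Z_J\circ S$ on $[0,T)$ is within $\vv$ of $\mu$. Conditioning on $(S,U_J)$, and using \eqref{hold} and Jensen's inequality, we get
\begin{equation}\label{block}
p_T(\mu,\vv)\le C_q\,\pi(\mu)^{1/q}+e^{-T^2/2}.
\end{equation}

Now let $n=\lfloor t/(2T+2)\rfloor$. Take $2n$ consecutive time blocks of length $T$, each followed by a unit interval. On the blocks, require alternately the events defining $\pi(\mu)$ and $\pi(\mu')$. In each unit interval, require a jump of size at least $\tau_J$. The process $Z_J$ is stationary with range of dependence below $\tau_J$. So all this happens with probability at least $(\pi(\mu)\pi(\mu')T^{-C})^n$.

Given such a path of $S$, the sum $h$ of the shifts of all blocks satisfies $\|h\|_i^2\le Cn$ with probability at least $1/2$. By \eqref{hold} and Jensen's inequality, $X$ itself meets the requirements on all blocks with probability at least
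$$\tfrac12e^{-C_qn}\big(\pi(\mu)\pi(\mu')T^{-C}\big)^{qn}.$$
In that case $\W_1(\mu_t,\frac{\mu+\mu'}2)\le\vv+C/T+CT/t$. Let $t\to\infty$, then $T\to\infty$ using \eqref{block}, and finally $q\downarrow1$. This proves \eqref{mid}.
\end{proof}

\subsection{Deviations of the Wasserstein distance}
We need a transportation-information inequality for $\En$.

\begin{prp}\label{WI}
For $1\le p<\infty$ and every density $f$, $\W_p(f,\m)^\kappa\lesssim\En(f)$.
\end{prp}
\begin{proof}
Since $\kappa=2$ for all $p$ up to some number larger than $2$, we may assume $p>2$. We may also assume that $E:=\En(f)$ is positive and small. Put $\gamma'=\min\{\gamma,d-2-2d/p\}$. Then
$$\kappa=\frac{p(d-\gamma')}{d+p},\qquad p+\gamma'>0,\qquad\sum_{j\ge1}r_j^{-\gamma'}\Psi_j\lesssim E.$$
Apply Lemma \ref{dens} with $N\ge p$, and set $g_j=G_{>j}\rho_j$ and $u_j=G_{>j}w_j$. Then $g_0=1$, $g_j\asymp\bar f_j$, $g_j\to f$ weakly, and $g_{j-1}-g_j=\dv u_j$. The field $u_j$ obeys the same bounds as $w_j$. By \eqref{temp},
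$$\sup|\sqrt{g_j}-\sqrt{g_{j-1}}|^2\lesssim\sup\bar f_je_j^2\lesssim r_j^{-d}\Psi_j\lesssim r_j^{\gamma'-d}E.$$
Let $n$ be the largest index with $r_n^{d-\gamma'}\ge ME$, for a large constant $M$. For $1\le j\le n$ we get $|\sqrt{g_j}-1|\le1/2$, and hence $\|\nabla^lu_j\|_2\lesssim r_j^{1-l}\Psi_j^{1/2}$ for all $l\ge0$.

Put $a=d/2-d/p>0$. The Benamou--Brenier formula, the Sobolev embedding and the standard almost orthogonality estimate in $W^{a,2}$ give
$$\W_p(g_n,\m)^2\lesssim\Big\|\sum_{j=1}^nu_j\Big\|_p^2\lesssim\Big\|\sum_{j=1}^nu_j\Big\|^2_{W^{a,2}}\lesssim\sum_{j=1}^nr_j^{2-2a}\Psi_j\lesssim r_n^{2-2a+\gamma'}E\lesssim r_n^{2+2d/p}.$$
Here we used $2-2a+\gamma'\le0$. For $j>n$, note that $\min\{e_j,e_j^{2/N}\}^p\le e_j^2$. The Benamou--Brenier formula gives
$$\W_p(g_{j-1},g_j)^p\lesssim\int|u_j|^p\bar f_j^{1-p}\lesssim r_j^p\Psi_j\lesssim r_j^{p+\gamma'}E.$$
Summing, we obtain $\W_p(f,\m)\lesssim r_n^{1+d/p}\asymp E^{1/\kappa}$.
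\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Cover the compact set $\{\W_p(\cdot,\m)\ge\vv\}$ by finitely many closed $\W_p$-balls of radius $\vv/2$ centered in it. These balls are convex, and $\En\gtrsim\vv^\kappa$ on them by Proposition \ref{WI}. So \eqref{up} gives the upper bound.

For the lower bound, let $\|f-1\|_\infty\le\delta_0$, so that no reflection occurs under either assumption. Then $\tilde X_s$ in \eqref{tilde} is, mod $\Z^d$, a fixed function of $U_0(S_s)$ mod $\Z^d$ and of $(Y_i(S_s))_{i\ge1}$. As $|u-u'|\to\infty$, the law of $(U_0(u),U_0(u'))$ mod $\Z^d$ tends to $\m\otimes\m$ in total variation. The $Y_i$, $i\ge1$, have range of dependence at most $1$. A variance computation therefore shows that the empirical measure of $\tilde X$ tends to $G_{>n}\rho_n$ in probability as $t\to\infty$. Take $n$ large and use $\log\P(A)\ge-(\Ent(Q)+\log2)/Q(A)$. This gives
$$\liminf_{t\to\infty}\frac1t\log\P(\W_p(\mu_t,\m)\ge\vv)\ge-C\En(f)\qquad\text{if }\W_p(f,\m)>\vv.$$

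Let $\psi\ne0$ be smooth and supported in $\{|x|<1/2\}$, with $|\psi|\le1$ and $\int\psi=0$. Take $f=1+a\psi(\cdot/r)$, periodized, where $0<a\le\delta_0$ and $0<r\le1$. Then $\int\varphi_\h[f]\lesssim a^2r^d\min\{1,|\h|/r\}^{2k}$, so $\En(f)\lesssim a^2r^{d-\gamma}$. Test an optimal coupling against $\psi(\cdot/r)$, whose support has mass $O(r^d)$ under both marginals. By H\"older's inequality,
$$ar^d\lesssim r^{-1}r^{d(1-1/p)}\,\W_p(f,\m),\qquad\text{that is,}\qquad\W_p(f,\m)\gtrsim ar^{1+d/p}.$$
The choice $r=1$, $a=C\vv$ has cost $O(\vv^2)$. The choice $a=\delta_0$, $r^{1+d/p}=C\vv$ has cost $O(\vv^{p(d-\gamma)/(d+p)})$. The better of the two is $O(\vv^\kappa)$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

\begin{lem}\label{app}
{\rm(1)} $\En$ is lower semicontinuous on $\mathscr P$.

{\rm(2)} If $\gamma<4$, then $\En(f)\asymp\|(-\Delta)^{\gamma/4}\sqrt f\|_2^2$.

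{\rm(3)} If $\gamma\ge5$ and $f=\frac83\sin^4(\pi x_1)$, then $\En(f)=\infty$.
\end{lem}
\begin{proof}
The second term of $\varphi_\h$ contributes to $\En(f)$ a constant multiple of
$$\mathcal N(f)=\int_{\R^d}\|\Delta_hf^{1/2k}\|_{2k}^{2k}\,|h|^{-d-\gamma}\,\d h.$$

(1) If $\En(f_n)$ is bounded, then $f_n^{1/2k}$ is bounded in $W^{\gamma/2k,2k}(\T^d)$, hence precompact in $L^{2k}$. So a subsequence of $f_n$ converges in $L^1$ and almost everywhere, and Fatou's lemma applies.

(2) Let $g=\sqrt f$. If $\gamma<2$, then $k=1$ and $\varphi_h[f]\asymp|\Delta_hg|^2$, so Plancherel's theorem suffices.

Let $2\le\gamma<4$, so that $k=2$. Denote by $g_0,g_1,g_2,g_3$ the values of $g$ at $x$, $x+h_1$, $x+h_2$, $x+h_1+h_2$, and put $\Omega=\sum_{i=1}^3|\sqrt{g_i}-\sqrt{g_0}|^4$. We claim that
$$\frac{|\Delta_\h f|^2}{\Sigma_\h f}+\Omega\asymp|\Delta_\h g|^2+\Omega.$$
If all $g_i$ lie in $[g_0/2,2g_0]$, this follows from the identity
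$$\Delta_\h f=2(g_1-g_0)(g_2-g_0)+(g_1+g_2+g_3-g_0)\,\Delta_\h g.$$
Otherwise $\Omega\gtrsim\Sigma_\h f$, and both sides are comparable to $\Omega$. Integrating, we get $\En(f)\asymp\|(-\Delta)^{\gamma/4}g\|_2^2+\mathcal N(f)$.

It remains to bound $\mathcal N(f)$. For smooth $u>0$, integration by parts gives $\int(\partial_iu)^4/u^2=3\int(\partial_iu)^2\,\partial_i^2u/u$. Hence $\|\nabla\sqrt u\|_4^4\lesssim\|\Delta u\|_2^2$, an inequality of Lions and Villani \cite{LV}. With $u=e^{|h|^2\Delta}g$, it yields
$$\|\Delta_h\sqrt g\|_4^4\lesssim\|g-u\|_2^2+|h|^4\|\Delta u\|_2^2\lesssim\sum_{\xi\in\Z^d}\min\{1,|h||\xi|\}^4|\hat g(\xi)|^2.$$
As $\gamma<4$, integration in $h$ gives $\mathcal N(f)\lesssim\|(-\Delta)^{\gamma/4}g\|_2^2$.

(3) If the first coordinate $a$ of $h$ is small and positive, the strip $0<x_1<a$ contributes at least $ca^5$ to $\|\Delta_hf^{1/2k}\|_{2k}^{2k}$. Thus $\mathcal N(f)=\infty$.
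\end{proof}

\end{document}
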